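# Federated Learning Aggregation: Acceleration from Client Losses Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Many federated algorithms weight the clients' models according to the clients' losses. Existing analyses of such rules give a constant-factor speed-up at the price of a non-vanishing error. We show that when clients disagree, reweighting alone changes the exponent of the condition number $\kappa$ and leaves no error. Our server sees one loss value per client and round, keeps no momentum vector, and only forms convex combinations of single gradient steps. If the client gradients disagree along the flat directions of the objective, a variant of FedSoftWorse needs $\tilde O(\sqrt\kappa)$ rounds per digit of accuracy, against $\Theta(\kappa)$ for FedAvg. If their covariance at the optimum has condition number $\chi^2$, the optimal number of rounds per digit, over all deterministic loss-based rules, is $\min\{\kappa,\sqrt{\kappa\chi}\}$ up to a factor $O(\sqrt{\log\kappa})$. When the clients share a minimizer, FedWorse is already optimal in a precise sense.

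## 1 Introduction

Federated learning trains a model on data that remain with their owners (McMahan et al., 2017). The server influences training through the way it combines the clients' work, and loss values are the cheapest information on which it can base that choice.

**Federated learning protocol.** In each round the server broadcasts a model. Every client reports its loss and updates the model on its own data. A weighted average of the updated models becomes the next global model. FedAvg keeps the weights fixed.

**Model aggregation.** Agnostic and tilted learning (Mohri et al., 2019; Li et al., 2021) favor clients with high loss in order to change the objective. Cho et al. (2020) favor them in order to gain speed on the original objective. Ben Mansour et al. (2022) extend this analysis to general weights and propose FedWorse, FedSoftWorse and hybrids of these with FedAvg. In their bound, skewed weights improve a constant in the speed term and create an error term. They ask how an aggregation strategy should be chosen and how hybrids should be managed.

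Related work chooses weights to cancel client biases (Kuruzov et al., 2026), or studies the speed–accuracy trade-off caused by local steps (Charles and Konečný, 2021; Wang, 2026). Acceleration has been obtained from momentum vectors (Nesterov, 2004; Khaled et al., 2025), control variates (Mishchenko et al., 2022) and very long steps (Altschuler and Parrilo, 2023). We know of no earlier result that obtains it from loss-based weights.

**Our contribution.** We study all loss-based rules at once, for one exact gradient step per round.

1. The trade-off between speed and error can be avoided. FedSoftWorse compares each loss with that client's minimal loss. Comparing it with a *forecast* gives exact convergence at an accelerated rate (Theorem 1).
2. A hybrid with FedAvg needs $O(\sqrt{\kappa\chi\log\kappa})$ rounds per digit (Theorem 2). For $\chi\le\kappa/100$, every deterministic rule needs $\Omega(\sqrt{\kappa\chi})$ (Theorem 3).
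3. The gain comes from heterogeneity. Without it, no choice of weights improves on the worst-start halving time of FedWorse by more than a constant (Proposition 1).

Several of our tools are classical. Theorem 1 runs an accelerated proximal method (Güler, 1992; Lin et al., 2015) in the space of loss vectors. Theorem 2 uses Nesterov's extrapolation, the iteration of Polyak (1964), and the fact that loss decrements reveal inner products of gradients, which Liu et al. (2023) also exploit. Theorem 3 uses a resisting oracle (Nemirovski and Yudin, 1983), links with dead zones (Woodworth and Srebro, 2016) and a path matrix that delays information (as in Scaman et al., 2017).

## 2 Analysis of loss-based aggregation

### 2.1 Framework of the analysis

There are $N$ clients with losses $F_i:\mathbb R^d\to\mathbb R$ and weights $p_i>0$ summing to one. Put $\underline p=\min_ip_i$. The objective $F=\sum_ip_iF_i$ has minimizer $w^\star$ and minimum $F^\star$, and we write $f=F-F^\star$. A round is

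$$w_{t+1}=\sum_i\alpha_t^i\big(w_t-\eta_t\nabla F_i(w_t)\big),\qquad \alpha_t^i\ge0,\quad\sum_i\alpha_t^i=1,\quad 0\le\eta_t\le\frac1L. \tag{1}$$

This is the framework of Ben Mansour et al. (2022) with one local step and exact gradients.

A **loss-based rule** chooses $(\eta_t,\alpha_t)$ as a deterministic function of the reported losses $(F_i(w_s))_{i\le N,\,s\le t}$. It may know $p$ and the constants in the assumptions below. It never inspects a model or a gradient. It **reaches accuracy $\varepsilon$ in $T$ rounds** if $f(w_T)\le\varepsilon f(w_0)$. Throughout, $\varepsilon\le1/2$, and FedAvg means $\alpha_t=p$ and $\eta_t=1/L$.

### 2.2 Assumptions of the analysis

**Assumption 1 (smoothness and convexity).** Each $F_i$ is convex and $L$-smooth, $F$ is $\mu$-strongly convex, and $\|w_0-w^\star\|\le D$. We write $\kappa=L/\mu$.

The disagreement among clients is described by
$$C=\sum_ip_i\,\nabla F_i(w^\star)\nabla F_i(w^\star)^\top .$$
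Fix $\zeta>0$ with $C\preceq\zeta^2I$. We use one of the following two conditions.

**Assumption 2 (disagreement along flat directions).** For some $\tau\ge1$, the function $F(w)+\frac{L}{2\zeta^2}\langle w,Cw\rangle$ is $(L/\tau)$-strongly convex.

**Assumption 3 (disagreement along all directions).** For some $\chi\ge1$, $C\succeq(\zeta/\chi)^2I$.

**Remark 1.** Assumption 3 requires $N>d$ and implies Assumption 2 with $\tau=\chi^2$. Assumption 2 allows $N\ll d$. For example, suppose that $\nabla^2F\succeq(L/\tau_0)P_{S^\perp}$ for a subspace $S$, and that $\langle v,Cv\rangle\ge\zeta^2\|v\|^2/\tau_1$ on $S$. Then Assumption 2 holds with $\tau=3\tau_0\tau_1$, however small $\mu$ is.

### 2.3 Preliminaries

Give $\mathbb R^N$ the inner product $\langle a,b\rangle_p=\sum_ip_ia^ib^i$, so that $\|a\|_\infty\le\|a\|_p/\sqrt{\underline p}$. Call $a$ *centered* if $\langle a,\mathbf 1\rangle_p=0$. The server can compute the centered loss vector
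$$\ell(w)=\big(F_i(w)-F(w)\big)_{i\le N}.$$
Let $J(w)$ be its Jacobian, $J(w)^*$ the adjoint, and $J_\star=J(w^\star)$. Then $C=J_\star^*J_\star$.

A round with centered **score** $u$ is a round with weights $\alpha^i=p_i(1+u^i)$. Its aggregated gradient is
$$P(w,u)=\sum_i\alpha^i\nabla F_i(w)=\nabla F(w)+J(w)^*u .$$
Finally, let $B(z,w)=F(z)-F(w)-\langle\nabla F(w),z-w\rangle$. All proofs are in Appendix A.

**Lemma 1.** *For all $z,w$,*
$$\|J(z)-J(w)\|\le L\|z-w\|,\qquad \|J(w)-J_\star\|^2\le2Lf(w),$$
$$\|\ell(z)-\ell(w)-J(w)(z-w)\|_p\le B(z,w)/\sqrt{\underline p}.$$

**Lemma 2.** *Let $x_{s+1}=x_s-\nabla F(x_s)/L$ and $n\ge2$. For every $z$,*
$$\frac{2(n+1)}L\big(F(x_n)-F(z)\big)+\frac2LB(z,x_n)\le\|x_0-z\|^2-\|x_{n+1}-z\|^2 .$$

**Lemma 3.** *Let $y,y',y^\star,g$ lie in a Hilbert space and let $\theta\in[0,1]$. Put*
$$V=y-g-(1-\theta)y'-\theta y^\star,\qquad \bar y=(1-\theta)y+\theta y^\star,$$
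$$\hat x=y-(1-\theta)g+(1-\theta)^2(y-y').$$
*Then $(1-\theta)(y-y')=V+g-\theta(y-y^\star)$ and*
$$\|\hat x-\bar y\|^2\le(1-\theta)\|V\|^2+\theta^3\|y-y^\star\|^2 .$$

### 2.4 Main theorems and corollary

The strategies FedForecast and FedProbe are defined in Section 3. Both start with a FedAvg warm-up, whose length is expressed through
$$R=\frac{L^2D^2}{\underline p\,\zeta^2},\qquad W(a)=\min\{a,\ \kappa\log(2+a)\}.$$
Note that $R$ does not involve $\mu$. All implied constants are absolute.

**Theorem 1.** *Under Assumptions 1 and 2, FedForecast reaches accuracy $\varepsilon$ in*
$$O\Big(W(\tau R)+\tau\sqrt\kappa\,\log(2\kappa)\,\log\frac1\varepsilon\Big)\ \text{ rounds.}$$

**Theorem 2.** *Let $n=\lceil4\chi\ln(120\kappa^2)\rceil$. Under Assumptions 1 and 3, FedProbe reaches accuracy $\varepsilon$ in*
$$O\Big(W(n^5R)+\sqrt{\kappa n}\,\log\frac1\varepsilon\Big)\ \text{ rounds.}$$

**Theorem 3.** *Let $\chi\ge1$, $\kappa\ge100\chi$ and $T\ge1$. There are $N$ and $d$ with the following property. For all $L,\zeta,D>0$ and every loss-based rule, some instance with $p_i=1/N$ satisfies Assumptions 1 and 3 and*
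$$f(w_T)\ \ge\ \frac1{24}\exp\Big(-\frac{48\,T}{\sqrt{\kappa\chi}}\Big)f(w_0).$$
*Every $F_i$ in this instance is $\mu$-strongly convex. The bound also holds if negative weights are allowed.*

**Corollary 1.** *Fix $\kappa\ge100$, $\chi\ge1$ and an upper bound on $R$. Let $T^\star(\varepsilon)$ be the least number of rounds in which a loss-based rule can guarantee accuracy $\varepsilon$ under Assumptions 1 and 3, for all $N$ and $d$. There are absolute constants $c_1,c_2>0$ such that, for all small enough $\varepsilon$,*
$$c_1\min\{\kappa,\sqrt{\kappa\chi}\}\ \le\ \frac{T^\star(\varepsilon)}{\log(1/\varepsilon)}\ \le\ c_2\min\{\kappa,\sqrt{\kappa\chi\log\kappa}\}.$$

### 2.5 Algorithmic consequences

#### 2.5.1 Error-free case

Let $F_i^\star=\min F_i$. Ben Mansour et al. call a problem error-free when $\Gamma:=F^\star-\sum_ip_iF_i^\star$ vanishes. Then $w^\star$ minimizes every $F_i$, and $C=0$. They derive FedWorse, which puts all weight on a client maximizing $F_i(w_t)-F_i^\star$, by optimizing an upper bound. That choice is also optimal in terms of actual running time. Define
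$$\lambda=\inf_{w\ne w^\star}\frac{2\max_i\,(F_i(w)-F_i^\star)}{\|w-w^\star\|^2}\ \ge\mu .$$

**Proposition 1.** *Suppose that Assumption 1 holds and $\Gamma=0$.*

*(a) FedWorse with step $1/L$ satisfies $\|w_t-w^\star\|^2\le(1-\lambda/L)^t\|w_0-w^\star\|^2$.*

*(b) From some starting point, every sequence of rounds (1) needs at least $L/(5\lambda)$ rounds to halve the distance to $w^\star$.*

*(c) If the $F_i$ are quadratic with Hessians $H_i$, then $\lambda\le4\ln(2N)\max_\alpha\lambda_{\min}(\sum_i\alpha^iH_i)$.*

For error-free quadratic clients, adaptive weights therefore improve the worst-start halving time of the best fixed weights by at most $O(\log N)$. Part (c) is a form of the rounding bound of Nemirovski et al. (1999).

#### 2.5.2 General case

For bounded $\tau$, Theorem 1 gives the exponent $1/2$ of $\kappa$. Theorem 3 with $\chi=1$ shows that this exponent is optimal.

Corollary 1 describes how the gain fades as the disagreement becomes uneven across directions. At $\chi=\sqrt\kappa$ the optimal exponent is $3/4$. This is the value of $\chi$ when $C$ is proportional to a Hessian of condition number $\kappa$. From $\chi\asymp\kappa$ onward, FedAvg is optimal.

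**Remark 2.** Some warm-up term is necessary. For the two clients $\frac\mu2w^2\pm\zeta w$ and $w_0=D$, every sequence of rounds has $w_t\ge D-t(\mu D+\zeta)/L$. Halving the distance thus takes $\Omega(\min\{\kappa,LD/\zeta\})$ rounds.

## 3 Strategies

Each strategy first runs FedAvg until $f$ is guaranteed to be below a stated level $\Delta$. By Lemma 2 and the linear rate of gradient descent, a predetermined $O(1+W(LD^2/\Delta))$ rounds suffice. Call the resulting model $y_0$ and set $y_{-1}=y_0$.

The strategy then proceeds in periods, with period $k$ leading from $y_k$ to $y_{k+1}$. The proofs show that all weights are nonnegative.

### 3.1 Pure strategy

**FedForecast.** Set
$$\beta=\frac L{\zeta^2},\qquad\theta=\frac1{4\sqrt\kappa},\qquad m=\lceil16\tau\ln(256\kappa)\rceil,\qquad\Delta=\frac{\underline p\,\zeta^2}{24L\tau}.$$
In period $k$, form the forecast
$$b_k=\ell(y_k)+(1-\theta)^2\big(\ell(y_k)-\ell(y_{k-1})\big).$$
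Then run $m$ rounds with step $1/(4L)$ and weights
$$\alpha_t^i=p_i\big(1+\beta(\ell^i(w_t)-b_k^i)\big).$$

*Interpretation.* These are the linearized weights of FedSoftWorse at temperature $1/\beta$, with $F_i^\star$ replaced by the forecast. A client gains weight when it falls behind its own recent trend. As the losses settle, the weights return to $p$, so no bias remains.

### 3.2 Hybrid strategy

**FedProbe.** Take $n$ as in Theorem 2. If $n+1>\kappa$, run FedAvg only. Otherwise set
$$\theta=\frac12\sqrt{\frac{n+1}\kappa},\qquad\rho=1-\frac1{4\chi},\qquad\sigma=\frac\theta{10^4n^4},\qquad\Delta=\frac{\underline p\,\zeta^2}{10^5Ln^5}.$$
Period $k$ has three parts.

1. **Probe.** Let $z_0=y_k$ and $u_{-1}=u_0=0$. For $j=0,\dots,n-1$, run one round with step $\sigma/L$ and score $u_j$, leading from $z_j$ to $z_{j+1}$. Then compute
$$\delta_j=\frac{\ell(z_j)-\ell(z_{j+1})}\sigma,\qquad r_j=\delta_j-\delta_0+(1-\theta)\big(\ell(y_k)-\ell(y_{k-1})\big),$$
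$$u_{j+1}=u_j+\rho^2(u_j-u_{j-1})-\frac L{4\zeta^2}\,r_j. \tag{2}$$
2. **Jump.** Run one round with step $(1-\theta)/L$ and score $u_n$, reaching $x_k$.
3. **Average.** Run $n$ rounds of FedAvg, reaching $y_{k+1}$.

*Interpretation.* The probes search for weights under which every client's loss would repeat its change over the last period. Such weights reproduce a momentum step. Finding them takes $\tilde O(\chi)$ rounds, so they are used once per block of FedAvg rounds of the same length. About $\sqrt{\kappa/\chi}$ blocks are then needed per digit.

## 4 Conclusion and discussion

**Contribution.** Loss-based weights can combine an accelerated rate with exact convergence. Under Assumption 3, the best possible rate is determined up to a factor $O(\sqrt{\log\kappa})$, and a hybrid with FedAvg attains it.

**Limitation.** We treat one local step, exact gradients and losses, full participation and known constants. The lower bound concerns deterministic rules with steps at most $1/L$. We do not claim that the dependence on $\tau$ or the warm-up lengths are optimal. The results describe the power of reweighting and do not improve on a server that may add a momentum vector, which reaches $\sqrt\kappa$ without any disagreement. We report no experiments.

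**Further work.** The main open cases are stochastic gradients, several local steps and randomized rules. It also remains to remove the factor $\sqrt{\log\kappa}$ and to find the optimal dependence on $\tau$.

## References

- J. Altschuler and P. Parrilo. Acceleration by stepsize hedging I. arXiv:2309.07879, 2023.
- A. Ben Mansour, G. Carenini, A. Duplessis and D. Naccache. Federated learning aggregation: new robust algorithms with guarantees. arXiv:2205.10864, 2022.
- Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.
- Y. J. Cho, J. Wang and G. Joshi. Client selection in federated learning: convergence analysis and power-of-choice selection strategies. arXiv:2010.01243, 2020.
- O. Güler. New proximal point algorithms for convex minimization. SIAM J. Optim., 1992.
- A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus and M. Zaheer. Understanding outer optimizers in local SGD. arXiv:2509.10439, 2025.
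- I. Kuruzov, D. Vishovan, K. Novoselov, Y. Dorn, D. Dvinskikh and A. Gasnikov. Asking the crowd the right question: bias-cancelling weights for federated learning. arXiv:2610.04671, 2026.
- T. Li, A. Beirami, M. Sanjabi and V. Smith. Tilted empirical risk minimization. ICLR, 2021.
- H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.
- B. Liu, Y. Feng, P. Stone and Q. Liu. FAMO: fast adaptive multitask optimization. NeurIPS, 2023.
- H. B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- K. Mishchenko, G. Malinovsky, S. Stich and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.
- M. Mohri, G. Sivek and A. T. Suresh. Agnostic federated learning. ICML, 2019.
- A. Nemirovski, C. Roos and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program., 1999.
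- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
- B. Polyak. Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys., 1964.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
- M. Wang. Faster to the wrong answer: the price of local updates in federated optimization. arXiv:2611.24057, 2026.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A Complete proofs

We use three standard facts about a convex $L$-smooth function $g$ (Nesterov, 2004). For $0\le\eta\le1/L$:

- $\|\nabla g(z)-\nabla g(w)\|^2\le2L\big(g(z)-g(w)-\langle\nabla g(w),z-w\rangle\big)$;
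- the map $w\mapsto w-\eta\nabla g(w)$ is nonexpansive;
- this map decreases $g$ by at least $\frac\eta2\|\nabla g(w)\|^2$.

### A.1 Proof of the preliminary lemmas

*Lemma 1.* Centering is an orthogonal projection for $\langle\cdot,\cdot\rangle_p$. Hence
$$\|J(z)-J(w)\|^2\le\sum_ip_i\|\nabla F_i(z)-\nabla F_i(w)\|^2\le\min\{L^2\|z-w\|^2,\ 2LB(z,w)\}.$$
Since $B(w,w^\star)=f(w)$, the first two claims follow. The vector in the third claim is the centering of $(B_i)_i$, where $B_i\ge0$ is the analogue of $B(z,w)$ for $F_i$. Finally, $\sum_ip_iB_i^2\le(\sum_ip_iB_i)^2/\underline p$. ∎

*Lemma 2.* With $g_s=\nabla F(x_s)$,
$$\|x_s-z\|^2-\|x_{s+1}-z\|^2=\frac2L\Big(F(x_s)-\frac{\|g_s\|^2}{2L}-F(z)+B(z,x_s)\Big).$$
For $s<n$ we have $F(x_s)-\|g_s\|^2/(2L)\ge F(x_{s+1})\ge F(x_n)$. Nonexpansiveness gives $\|g_n\|\le\|g_{n-1}\|$, so for $s=0$ we have the stronger bound
$$F(x_1)\ge F(x_{n-1})\ge F(x_n)+\|g_n\|^2/(2L).$$
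The surplus cancels the negative gradient term at $s=n$. Sum over $s=0,\dots,n$ and drop $B(z,x_s)\ge0$ for $s<n$. ∎

*Lemma 3.* Expanding gives the first identity, and also $\hat x-\bar y=(1-\theta)V+\theta\cdot\theta(y-y^\star)$. Apply convexity of the squared norm. ∎

### A.2 Proof of Theorem 1

**One period.** For centered $b$, let
$$H(w)=f(w)+\frac\beta2\|\ell(w)-b\|_p^2,\qquad \Omega=\{H<3\Delta\}.$$
Then $\nabla H(w)=P(w,u)$ with $u=\beta(\ell(w)-b)$. A period with forecast $b$ is therefore gradient descent on $H$ with step $1/(4L)$.

On $\Omega$ we have $\|u\|_p^2\le6\beta\Delta\le\underline p/4$, so $\alpha^i\ge p_i/2$. Wherever $f<3\Delta$, Lemma 1 gives $\|J-J_\star\|^2\le\zeta^2/(4\tau)$, and hence $\|J\|\le3\zeta/2$.

The map $\nabla H$ is locally Lipschitz, with derivative $\sum_i\alpha^i\nabla^2F_i+\beta J^*J$ almost everywhere. Using $\|Jv\|_p^2\ge\frac12\|J_\star v\|_p^2-\|(J-J_\star)v\|_p^2$ and Assumption 2, we obtain
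$$4L\,I\succeq\nabla^2H\succeq\tfrac12(\nabla^2F+\beta C)-\frac L{4\tau}I\succeq\frac L{4\tau}I\qquad\text{a.e. on }\Omega. \tag{3}$$

By the upper bound, $H$ is nonincreasing along the segment of a gradient step for as long as that segment lies in $\Omega$. A segment starting in $\Omega$ therefore stays there, and the step decreases $H$ by at least $\|\nabla H\|^2/(8L)$. By (3), the step map is $(1-\frac1{16\tau})$-Lipschitz along such a segment. So $\|\nabla H\|$ shrinks by this factor in every round. Since $H\ge0$, a period starting at $y_k\in\Omega$ ends with
$$H(y_{k+1})\le H(y_k),\qquad\|\nabla H(y_{k+1})\|\le\frac{\sqrt{8LH(y_k)}}{256\kappa}. \tag{4}$$

**The potential.** Write $f_k=f(y_k)$, $\ell_k=\ell(y_k)$ and $\ell^\star=\ell(w^\star)$. Define
$$V_k=\ell_k-(1-\theta)\ell_{k-1}-\theta\ell^\star,\qquad\Psi_k=f_k+\frac\beta2\|V_k\|_p^2 .$$
If $f_k<3\Delta$, then $\|J\|\le3\zeta/2$ on the segment $[w^\star,y_k]$. Strong convexity then gives
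$$\frac\beta2\theta^2\|\ell_k-\ell^\star\|_p^2\le\frac94\kappa\theta^2f_k\le\frac{f_k}4. \tag{5}$$
In particular $\Psi_0\le\frac54f_0\le\frac54\Delta$.

Assume $\Psi_k\le\frac54\Delta$ and take $b=b_k$. The identity in Lemma 3, with $g=0$, and (5) give
$$H(y_k)\le\tfrac32f_k+\beta\|V_k\|_p^2\le2\Psi_k<3\Delta .$$
So the weights are positive throughout the period, and (4) applies.

Let $u=\beta(\ell_{k+1}-b_k)$. The function $F+\langle u,\ell\rangle_p$ is a convex combination of the $F_i$, and its gradient at $y_{k+1}$ is $e=\nabla H(y_{k+1})$. Hence, for every $z$,
$$F(y_{k+1})\le F(z)+\beta\langle\ell_{k+1}-b_k,\ \ell(z)-\ell_{k+1}\rangle_p+\langle e,y_{k+1}-z\rangle .$$
Average this over $z=y_k$ and $z=w^\star$ with weights $1-\theta$ and $\theta$.

Since $f_{k+1}\le2\Psi_k$, both choices of $z$ have $\|y_{k+1}-z\|\le4\sqrt{\Psi_k/\mu}$. By (4), the last term is at most $\Psi_k/(16\sqrt\kappa)=\theta\Psi_k/4$. With $\bar\ell=(1-\theta)\ell_k+\theta\ell^\star$, the averaged middle term is at most $\frac\beta2\big(\|b_k-\bar\ell\|_p^2-\|V_{k+1}\|_p^2\big)$. Lemma 3 and (5) now yield
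$$\Psi_{k+1}\le(1-\theta)\Psi_k+\frac\theta4f_k+\frac\theta4\Psi_k\le\Big(1-\frac\theta2\Big)\Psi_k .$$
This closes the induction. The warm-up does not increase $f$, so $\lceil8\sqrt\kappa\ln(2/\varepsilon)\rceil$ periods of $m$ rounds suffice. ∎

### A.3 Proof of Theorem 2

If $n+1>\kappa$, FedAvg already meets the bound. Assume $n+1\le\kappa$, so that $1/\kappa\le\theta\le1/2$. Put $h=(n+1)/L$ and define
$$f_k=f(y_k),\qquad B_k=B(y_{k-1},y_k),\qquad g_k=\nabla F(y_k)/L,$$
$$V_k=y_k-g_k-(1-\theta)y_{k-1}-\theta w^\star,\qquad\Psi_k=2hf_k+\|V_k\|^2+B_k/L .$$
Strong convexity and smoothness give
$$\theta^2\|y_k-w^\star\|^2\le hf_k/2,\qquad\|g_k\|^2\le2f_k/L. \tag{6}$$
Hence $\Psi_0\le4hf_0$. By the choice of $\Delta$, the following holds for $k=0$:
$$\omega:=\sqrt{\Psi_k}\le\frac{\zeta\sqrt{\underline p}}{100Ln^2}. \tag{7}$$
We show that (7) implies nonnegative weights in period $k$ and $\Psi_{k+1}\le(1-\theta/2)\Psi_k$. If $\omega=0$, the model stays at $w^\star$, so let $\omega>0$.

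Write $y=y_k$, $J=J(y)$ and $v=(1-\theta)(y_k-y_{k-1})$. From (6) and Lemmas 1 and 3,
$$\|g_k\|\le\omega,\qquad\|v\|\le3\omega,\qquad B_k\le L\omega^2,\qquad\|J-J_\star\|\le L\omega .$$
So the singular values of $J$ lie in $[\zeta/(2\chi),2\zeta]$. The spectrum of $K=J^*J/(4\zeta^2)$ lies in $[(1-\rho)^2,1]$.

**Step 1: the probes.** Let $G_j=J^*u_j/L+v$. All $u_j$ are centered. We prove by induction that
$$\|u_j\|_\infty\le1,\qquad\|G_j\|\le10n\omega\qquad(0\le j\le n). \tag{8}$$
This holds for $j=0$. Suppose that it holds for all $j\le s$, where $s<n$.

For these $j$, the map $P(\cdot,u_j)$ is the gradient of a convex $L$-smooth function, and
$$\|P(y,u_j)\|=L\|g_k+G_j-v\|\le14nL\omega .$$
Nonexpansiveness gives $\|z_{j+1}-y\|\le\|z_j-y\|+14\sigma n\omega$. Thus $z_0,\dots,z_{s+1}$ lie within
$$\xi:=14\sigma n^2\omega$$
of $y$, and $\|P(z_j,u_j)\|\le15nL\omega$.

We have $\delta_j=\bar J_jP(z_j,u_j)/L$, where $\bar J_j$ is the mean of the Jacobian over $[z_j,z_{j+1}]$. By Lemma 1 and (7),
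$$\|\delta_j-JP(y,u_j)/L\|_p\le2\zeta\xi+15nL\omega\xi\le3\zeta\xi .$$
Together with the last claim of Lemma 1, this gives
$$r_j=JG_j+\nu_j,\qquad\|\nu_j\|_p\le\bar\nu:=6\zeta\xi+B_k/\sqrt{\underline p}.$$
The choice of $\sigma$ and (7) imply
$$\frac{n^2\bar\nu}\zeta\le\frac{\theta\omega}{100}+\frac{B_k}{100L\omega}\le\frac\omega{50}. \tag{9}$$

Applying $J^*/L$ to (2) gives
$$G_{j+1}=\big((1+\rho^2)I-K\big)G_j-\rho^2G_{j-1}-\frac{J^*\nu_j}{4\zeta^2},\qquad G_{-1}=G_0=v .$$
For every eigenvalue $c$ of $K$, both roots of $X^2-(1+\rho^2-c)X+\rho^2$ have modulus $\rho$. The fundamental solution, with $Q_{-1}=0$ and $Q_0=I$, therefore satisfies $\|Q_j\|\le(j+1)\rho^j$. The unforced solution is $(Q_j-\rho^2Q_{j-1})v$. Consequently
$$\|G_{s+1}\|\le3(2s+3)\rho^{s+1}\omega+n^2\bar\nu/\zeta\le10n\omega. \tag{10}$$

The component of $u_{s+1}$ in the range of $J$ has norm at most
$$(2\chi/\zeta)\,L\|G_{s+1}-v\|\le26n^2L\omega/\zeta .$$
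The orthogonal component is driven in (2) only by the $\nu_j$, so its norm is at most $n^2L\bar\nu/(4\zeta^2)\le L\omega/\zeta$. By (7), $\|u_{s+1}\|_p\le\sqrt{\underline p}$. This proves (8).

**Step 2: the jump.** Let $\hat x=y-(1-\theta)g_k+(1-\theta)v$. A jump from $y$ would land at $\hat x-(1-\theta)G_n$. The actual jump starts from $z_n$, so nonexpansiveness gives $\|x_k-\hat x\|\le\xi+\|G_n\|$. Moreover,
$$3(2n+1)\rho^n\le\frac{6\kappa}{120\kappa^2}\le\frac\theta{20}.$$
With (9) and (10), this yields
$$\|x_k-\hat x\|\le\frac{\theta\omega}{12}+\frac{B_k}{6L\omega}\le\omega. \tag{11}$$

**Step 3: the averaging block.** Apply Lemma 2 to the block starting at $x_k$, with $z=y_k$ and with $z=w^\star$. Combine the two inequalities with weights $1-\theta$ and $\theta$. The right side of Lemma 2 is affine in $z$, and $2(1-\theta)\ge1$. With $\bar y=(1-\theta)y_k+\theta w^\star$, we obtain
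$$\Psi_{k+1}\le(1-\theta)\,2hf_k+\|x_k-\bar y\|^2 .$$
Lemma 3 and (6) give
$$\|\hat x-\bar y\|^2\le(1-\theta)\|V_k\|^2+\tfrac\theta4\cdot2hf_k\le\omega^2 .$$
Therefore, by (11),
$$\Psi_{k+1}\le\Big(1-\frac{3\theta}4\Big)\Big(\omega^2-\frac{B_k}L\Big)+3\omega\|x_k-\hat x\|\le\Big(1-\frac\theta2\Big)\omega^2 .$$
The last step uses $1-3\theta/4\ge1/2$ to absorb the term $B_k/(2L)$.

By induction, $f_k\le2(1-\theta/2)^kf_0$. Each period has $2n+1$ rounds, and $n/\theta=O(\sqrt{\kappa n})$. ∎

### A.4 Proof of Theorem 3

We build a chain of blocks. A block opens the next one only when a certain linear functional of it becomes large. For about $\chi$ rounds the weights cannot move this functional, and the gradient moves it too slowly.

Take $w_0=0$. In this proof, set
$$n=\max\{1,\lfloor\chi/3\rfloor\},\qquad\mu_0=8n/\kappa,\qquad q=1-\sqrt{3\mu_0}.$$
Then $\chi/6\le n\le\chi$ and $q\ge1/2$. Let $m=\lceil T/n\rceil$, and choose $M>m$ with $q^{2(M-m)}\le1/3$. Put $d=nM$ and $N=d+T+2$.

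**The delaying matrix.** Define $A\in\mathbb R^{n\times n}$, with the convention $x_{n+1}=0$, by
$$(Ax)_1=x_1/\sqrt n-x_2,\qquad(Ax)_k=x_k-x_{k+1}\quad(2\le k\le n).$$
Clearly $\|A\|\le2$. Solving backwards gives $x_k=\sum_{l\ge k}(Ax)_l$ for $k\ge2$, and $x_1=\sqrt n\sum_l(Ax)_l$. Hence $\|x\|^2\le2n^2\|Ax\|^2$. The condition number of $A$ is thus at most $2\sqrt2\,n\le\chi$ when $n\ge2$, and it equals $1$ when $n=1$.

The vector $s=(1,n^{-1/2},\dots,n^{-1/2})$ satisfies
$$As=n^{-1/2}e_n. \tag{12}$$
For $x\in\mathbb R^n$, write $x_\perp=x-x_1e_1$. Note that $\|s_\perp\|<1$.

**The objective.** Split $w\in\mathbb R^d$ into blocks $w^1,\dots,w^M\in\mathbb R^n$. Let $a_j=q^j-q^M$ for $0\le j\le M$. Define $\varphi_j$ on $\mathbb R$ and $\psi_j$ on $[0,\infty)$, both vanishing at $0$, by
$$\varphi_j'(x)=\min\{(x-q^j)_+,\ a_j\},\qquad\psi_j'(x)=\min\{x,a_j\}.$$
Put
$$\Phi(w)=-a_0w^1_1+\sum_{j=1}^{M-1}\Big[\varphi_j\big(\langle s,w^j\rangle-w_1^{j+1}\big)+\psi_j\big(\|w^j_\perp\|\big)\Big]+\frac{\mu_0}2\|w\|^2 .$$
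This function is $\mu_0$-strongly convex, with smoothness constant at most $(\sqrt2+1)^2+1+\mu_0\le8$. So $F=\frac L{8n}\Phi$ is $L$-smooth and $\mu$-strongly convex.

Its minimizer is given by
$$(w^\star)^j_1=\frac{a_{j-1}-a_j}{\mu_0}=\frac{(1-q)q^{j-1}}{\mu_0},\qquad(w^\star)^j_\perp=-\frac{a_j\,s_\perp}{1+\mu_0}.$$
Indeed, at this point the argument of $\varphi_j$ is at least $3q^{j-1}-a_j\ge q^j+a_j$, so $\varphi_j'=a_j$. The argument of $\psi_j$ lies in its quadratic range. The gradient in block $j$ is therefore $-a_{j-1}e_1+a_js+w^j_\perp+\mu_0w^j=0$.

Replacing $\Phi$ by $c^2\Phi(\cdot/c)$ rescales $w^\star$ and does not affect the argument below. So any value of $D$ can be met.

**The clients.** Let $\mathbf A$ be block diagonal with $M$ copies of $A$, and let $\gamma=\zeta/\|A\|$. For centered vectors $U_1,\dots,U_d$, orthonormal for $\langle\cdot,\cdot\rangle_p$, put
$$F_i(w)=F(w)+\gamma\sum_{r=1}^dU_r^i\,(\mathbf Aw)_r .$$
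These losses average to $F$, and $C=\gamma^2\mathbf A^\top\mathbf A$. Assumptions 1 and 3 thus hold for every choice of the $U_r$. A round with score $u_t$ reads
$$w_{t+1}=w_t-\eta_t\nabla F(w_t)-\eta_t\gamma\,\mathbf A^\top c_t,\qquad(c_t)_r=\langle U_r,u_t\rangle_p, \tag{13}$$
whatever the signs of the weights.

**The resisting oracle.** We choose each $U_r$ orthogonal to all scores $u_t$ with $t<\min\{r,T\}$. The value of $N$ leaves room for this. Simultaneously we prove that, for $t\le T$,
$$w_t\text{ is supported on the first }t\text{ coordinates.} \tag{14}$$

Suppose that $U_1,\dots,U_t$ are chosen and that (14) holds up to time $t<T$. Since $\mathbf A$ is upper triangular, the losses reported so far involve only these vectors. They determine $\eta_t$ and $u_t$, after which we choose $U_{t+1}$. All later $U_r$ will also be orthogonal to $u_t$. Hence $c_t$ is already determined and is supported on the first $t$ coordinates. It follows that $\mathbf A^\top c_t$ is supported on the first $t+1$.

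It remains to show the same for $\nabla\Phi(w_t)$. This is clear for $t=0$. Otherwise write $t=(j-1)n+k$ with $1\le k\le n$. The linear term, the quadratic term, the terms $\psi_i$, and the terms $\varphi_i$ with $i<j$ contribute only to the first $t$ coordinates. The terms $\varphi_i$ with $i>j$ have argument $0$ and contribute nothing.

For $\varphi_j$, consider $Z_r=\langle s,w_r^j\rangle$, which is $0$ at time $r=(j-1)n$. For $r<jn$ we have $(c_r)_{jn}=0$. By (12), the last term of (13) then leaves $Z_r$ unchanged. The caps on the derivatives give
$$\langle s,\nabla_{w^j}\Phi(w_r)\rangle\ge-a_{j-1}-a_j+\mu_0Z_r\ge-3q^j+\mu_0Z_r .$$
Since $\eta_r\le1/L$, it follows that
$$Z_{r+1}\le\max\{Z_r,0\}+\frac{3q^j}{8n}.$$
So $Z_t\le3q^j/8<q^j$. As block $j+1$ of $w_t$ is zero, $\varphi_j$ contributes nothing. This proves (14). After round $T$, choose the remaining $U_r$ subject to the same orthogonality conditions.

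**The error.** By (14), all blocks of $w_T$ beyond the $m$-th vanish. Strong convexity gives
$$\Phi(w_T)-\Phi(w^\star)\ge\frac32\sum_{j=m+1}^Mq^{2(j-1)}\ge\frac{q^{2m}}{2(1-q)}.$$
All terms of $\Phi$ except the first are nonnegative, so
$$\Phi(0)-\Phi(w^\star)\le a_0(w^\star)^1_1\le\frac3{1-q}.$$
Thus $f(w_T)/f(w_0)\ge q^{2m}/6$. Using $m\le T/n+1$, $q\ge1/2$, $q\ge e^{-2(1-q)}$ and $n\ge\chi/6$, we conclude that
$$\frac{f(w_T)}{f(w_0)}\ge\frac1{24}\exp\Big(-\frac{4\sqrt{24}\,T}{\sqrt{\kappa n}}\Big)\ge\frac1{24}\exp\Big(-\frac{48\,T}{\sqrt{\kappa\chi}}\Big).\qquad∎$$

### A.5 Proof of Corollary 1

For the upper bound, take the better of FedAvg and FedProbe. The warm-up length does not depend on $\varepsilon$.

For the lower bound, apply Theorem 3 with $\min\{\chi,\kappa/100\}$ in place of $\chi$, and choose $D$ small enough to meet the bound on $R$. ∎

### A.6 Proof of Proposition 1

(a) Let $i$ be the selected client. Since $\nabla F_i(w^\star)=0$, the first standard fact gives
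$$\langle\nabla F_i(w_t),w_t-w^\star\rangle\ge F_i(w_t)-F_i^\star+\frac{\|\nabla F_i(w_t)\|^2}{2L}.$$
Therefore
$$\|w_{t+1}-w^\star\|^2\le\|w_t-w^\star\|^2-\frac2L\big(F_i(w_t)-F_i^\star\big)\le\Big(1-\frac\lambda L\Big)\|w_t-w^\star\|^2 .$$

(b) A round is a gradient step on $g=\sum_i\alpha_t^iF_i$. Convexity and the descent inequality give
$$\|w_{t+1}-w_0\|^2-\|w_t-w_0\|^2\le2\eta_t\big(g(w_0)-g(w_{t+1})\big)\le\frac2L\max_i\big(F_i(w_0)-F_i^\star\big).$$
Choose $w_0$ at which the ratio defining $\lambda$ is at most $5\lambda/4$. Summing over $t$,
$$\|w_T-w_0\|^2\le\frac{5\lambda T}{4L}\|w_0-w^\star\|^2 .$$
Halving the distance requires the left side to be at least $\|w_0-w^\star\|^2/4$.

(c) Let $\bar\mu=\max_\alpha\lambda_{\min}(\sum_i\alpha^iH_i)$. By the minimax theorem, some $Z\succeq0$ of trace one has $\operatorname{tr}(H_iZ)\le\bar\mu$ for all $i$. Draw $x\sim\mathcal N(0,Z)$.

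Each $\langle x,H_ix\rangle$ is a nonnegative combination of squared standard Gaussians, with total weight at most $\bar\mu$. Jensen's inequality gives $\mathbb E\exp\big(\langle x,H_ix\rangle/(4\bar\mu)\big)\le\sqrt2$. Hence
$$\lambda=\lambda\,\mathbb E\|x\|^2\le\mathbb E\max_i\langle x,H_ix\rangle\le4\bar\mu\ln(\sqrt2N).\qquad∎$$
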